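# Extremal Mask Geometry in the Posterior Information Dynamics of Diffusion Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inpainting masks that hide equally many pixels have the same singular values, but they supply different amounts of information to reverse diffusion. We ask which mask supplies the most, and whether the answer depends on the noise level. For a Gaussian prior on a discrete torus whose spectrum is any decreasing function of the Laplacian, we prove that the checkerboard uniquely maximizes the information budget among all masks hiding half the pixels. The same holds for the budget remaining at each noise level. When the precision is a concave function of the Laplacian, as for power-law spectra with exponent at most two, the checkerboard also maximizes the likelihood-force energy at every instant and minimizes the reconstruction error. These results are exact at every image size and measurement noise level. The budget theorem follows from a determinant inequality that splits the Bloomfield–Watson–Knott bound into two sharp factors. In the other direction, a mask exceeds its proportional share of the information by an amount comparable to its perimeter, so contiguous holes are asymptotically the least informative. When a quarter of the pixels are hidden, no single mask is optimal for all decreasing spectra.

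**Keywords:** diffusion models, inpainting, posterior information dynamics, maximum-entropy sampling, determinant inequalities

## 1 Introduction

A diffusion model is conditioned on a measurement by adding a smoothed likelihood force to the prior score. Meng (2026) identified the energy of this force with the rate at which the reverse trajectory acquires measurement information. For a Gaussian prior, that work also compared all row-orthonormal operators of a given rank. The leading prior eigenspace is best and the trailing eigenspace is worst, at every noise level.

This comparison leaves inpainting unresolved. The eigenvectors of a stationary prior are Fourier modes, and a mask captures the same fraction of every mode. No mask is better aligned with the leading eigenspace than another. Nevertheless, the experiment in Meng (2026) found different trajectory statistics for contiguous and random masks of equal size. This suggests the question treated here: which masks are extremal, and do they remain extremal throughout the reverse trajectory?

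Selecting a most informative subset of Gaussian coordinates is NP-hard in general (Ko, Lee and Queyranne, 1995). Stationarity gives formulas for periodic masks, but an irregular mask couples all frequencies.

Our approach describes this coupling by a doubly stochastic *aliasing matrix*. At half density, the checkerboard aliases the strongest mode with the weakest, the second strongest with the second weakest, and so on. We show that the aliasing matrix bounds the derivative of the information with respect to each prior eigenvalue, from above and from below. Both bounds are exact for the checkerboard. They can be integrated along a path of clipped spectra, or combined with a rearrangement inequality.

We obtain three groups of results.

1. **Information budget.** For every spectrum that decreases with the Laplacian, the two checkerboards are the only half-density masks that maximize total information. They are also the only maximizers of the information remaining at any noise level (Theorem 5.1).

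2. **Force energy.** If the precision is a concave function of the Laplacian, the checkerboards maximize the force energy at each time. With noiseless measurements, convex functions are also covered, and hence all power laws (Theorem 5.2).

3. **Other masks.** With a quarter of the pixels hidden, the optimal mask depends on the prior (Proposition 5.3). At every density, the excess information obeys a two-sided perimeter law (Theorem 6.1). In the noiseless Gaussian model, a related law gives the sign of the contiguous-versus-random contrast observed by Meng (Corollary 6.3).

Sections 2 and 3 give the setting and earlier work. Section 4 develops the matrix inequalities, and Section 5 applies them to masks. Section 6 treats perimeter, and Section 7 concludes. Appendix A contains the proofs.

## 2 Background and Problem Setting

*Stationary priors.* Let $\Lambda=\mathbb Z_n^D$ with $n\ge4$ even, and write $d=n^D=2k$. Let $K$ be the nearest-neighbor adjacency matrix and $L=\frac12I-\frac1{4D}K$ the rescaled Laplacian. The Fourier vector $d^{-1/2}e^{\mathrm i\xi\cdot z}$ is an eigenvector of $L$ with eigenvalue $D^{-1}\sum_a\sin^2(\xi_a/2)$.

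Multiplication by $\chi(z)=(-1)^{z_1+\dots+z_D}$ pairs the Fourier vectors and sends the eigenvalue $u$ to $1-u$. We may therefore list them as $e_1,\dots,e_d$, with eigenvalues $u_i$, so that
$$
0=u_1<u_2\le\dots\le u_{d-1}<u_d=1,\qquad \chi e_i=e_{i'},\qquad u_{i'}=1-u_i,
$$
where $i'=d+1-i$.

A *low-pass prior* is $X_0\sim\mathcal N(0,\Sigma)$ with precision
$$
\Omega=\Sigma^{-1}=f(L),
$$
where $f:[0,1]\to(0,\infty)$ is continuous and strictly increasing. It is *regular* if the difference quotients of $f$ are bounded above and away from zero. The power-law, or lattice Matérn, priors
$$
f(u)=(m^2+u)^{\alpha/2},\qquad m,\alpha>0,\tag{1}
$$
are regular. Natural images have spectral exponents near two (Ruderman and Bialek, 1994).

*Masks.* A mask is a set $S\subset\Lambda$ of observed pixels, with hole $H=\Lambda\setminus S$ and coordinate projector $P_S$. The measurement is
$$
R_S=(X_0)_S+\sigma\varepsilon,
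$$
where $\sigma\ge0$ and $\varepsilon$ is an independent standard Gaussian vector. The *checkerboards* are $S_*=\{\chi=1\}$ and its complement. The perimeter $|\partial S|$ counts the edges between $S$ and $H$.

*Information quantities.* Forward noising gives $X_t=a_tX_0+\sqrt{\Delta_t}\,Z$, with independent $Z\sim\mathcal N(0,I)$, $a_t=e^{-t}$ and $\Delta_t=1-a_t^2$. Put $\gamma=a_t^2/\Delta_t$, and let $\gamma=0$ represent $t=\infty$. Then
$$
C=\operatorname{Cov}(X_0\mid X_t)=(\Omega+\gamma I)^{-1}
$$
has eigenvalues $c_i=(f(u_i)+\gamma)^{-1}$. Set $M=C+\sigma^2I$.

Given $X_t$, the measurement is Gaussian with covariance $M_{SS}$. The force $g_t=\nabla_x\log p(R_S\mid X_t=x)$, evaluated at $X_t$, is therefore
$$
g_t=\frac{a_t}{\Delta_t}\,C_{\Lambda S}M_{SS}^{-1}\bigl(R_S-\mathbb E[R_S\mid X_t]\bigr).
$$
Its energy under the joint law is
$$
\mathbb E\|g_t\|^2=\frac{a_t^2}{\Delta_t^2}V_\gamma(S),\qquad
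V_\gamma(S)=\operatorname{Tr}\bigl[(C^2)_{SS}M_{SS}^{-1}\bigr].\tag{2}
$$
Gaussian conditioning also gives
$$
V_\gamma(S)=\operatorname{Tr}C-\operatorname{Tr}\operatorname{Cov}(X_0\mid X_t,R_S).\tag{3}
$$

The information already assimilated at time $t$ is
$$
\mathcal M_\gamma(S)=\mathrm I(R_S;X_t)
=\frac12\log\frac{\det(\Sigma+\sigma^2I)_{SS}}{\det M_{SS}}
=\frac12\int_0^\gamma V_s(S)\,\mathrm ds.\tag{4}
$$
The last equality follows from $\partial_\gamma C=-C^2$. It is an instance of the I-MMSE relation (Guo, Shamai and Verdú, 2005). Meng (2026) shows that $\mathcal M_\gamma$ is also the mean relative entropy between the posterior and prior reverse paths down to time $t$.

For $\sigma>0$, the budget that remains is
$$
\mathcal R_\gamma(S)=\mathrm I(X_0;R_S\mid X_t)
=\frac12\log\det(\sigma^{-2}M_{SS})
=\int_0^t\mathbb E\|g_s\|^2\,\mathrm ds.\tag{5}
$$
In particular, $\mathcal R_0(S)=\mathrm I(X_0;R_S)$.

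## 3 Related Work

*Sampling design.* Maximizing $\mathcal R_0$ is maximum-entropy sampling (Shewry and Wynn, 1987). Maximizing $V_0$ is Bayesian A-optimal design. Chen, Goldsmith and Eldar (2012) show, for a large class of channels, that irregular sampling gives no capacity gain over uniform sampling with suitable preprocessing. Their optimal systems filter out aliasing, which a mask cannot do.

Without preprocessing, Özçelikkale, Yüksel and Ozaktas (2011) compute the error of equidistant sampling for circularly stationary signals. A regular grid maximizes information when it makes the sample covariance diagonal, as for an ideal band-limited spectrum (Iivanainen et al., 2020). Gauss–Markov processes on an interval can be treated one gap at a time (Boda, 2018). Tsuzurugi (2026) studies the dependence of posterior trace on mask geometry and Fourier-mode coupling on a ring. Our results compare the checkerboard with every irregular mask, in any dimension, and require neither band limitation nor a Markov property.

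*Determinant inequalities.* The closest earlier result is the inequality of Bloomfield and Watson (1975) and Knott (1975). Let $M\succ0$ have eigenvalues $\mu_1\ge\dots\ge\mu_{2k}$, and let $M_P$ denote its compression to the range of a rank-$k$ orthogonal projector $P$. By Jacobi's identity for complementary minors, their inequality reads
$$
\det M_P\,\det M_{I-P}\le\prod_{i=1}^k\Bigl(\frac{\mu_i+\mu_{i'}}2\Bigr)^2.\tag{6}
$$
This bounds the average information of a mask and its complement. It allows one of the two to beat the checkerboard, and Theorem 4.2 excludes that possibility.

*Checkerboards and boundary terms.* The pairing $u\leftrightarrow1-u$ is the spectral folding of bipartite graphs (Narang and Ortega, 2012). Kennedy and Lieb (1986) proved that checkerboards are the ground states of the half-filled Falicov–Kimball model. Their functional, like the left side of (6), is invariant under complementation. The quantities (2)–(5) are generally not.

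Freericks, Lieb and Ueltschi (2002) obtained two-sided boundary corrections to the bulk energy of the same model. Section 6 is an information analogue of their estimate. The proof of Corollary 6.3 adds a remainder to the trace inequality of Berezin (1972).

## 4 Foundational Inequalities for Balanced Projectors

In this section $e_1,\dots,e_d$ is any orthonormal basis of $\mathbb C^d$, with $d=2k\ge4$. Diagonal matrices and entries indexed by $i,j$ refer to this basis.

### 4.1 Aliasing and Leverage

Call an orthogonal projector $P$ *balanced* if $P_{ii}=\frac12$ for all $i$. It then has rank $k$. Its aliasing matrix is
$$
B_{ij}=|(2P-I)_{ij}|^2.
$$
Because $2P-I$ is Hermitian and unitary, $B$ is symmetric and doubly stochastic. The complement $I-P$ is balanced and has the same aliasing matrix.

Let $P_*$ project onto the span of the vectors $e_i+e_{i'}$. It is balanced, with $B_{ii'}=1$.

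**Lemma 4.1 (Leverage bounds).** *Let $P$ be balanced, $M=\operatorname{diag}(\mu_i)\succ0$ and $\nu_i=1/\mu_i$. Define*
$$
p_i=\mu_i\frac{\partial}{\partial\mu_i}\log\det M_P.
$$
*Then $\sum_ip_i=k$, and*
$$
p_i\ge\frac{\mu_i}{\mu_i+(B\mu)_i},\qquad
1-p_i\ge\frac{\nu_i}{\nu_i+(B\nu)_i}.\tag{7}
$$
*Both bounds are equalities for $P_*$.*

Each bound uses a single trial vector, as in the lowest-order quadrature bound for an inverse matrix (Golub and Meurant, 2010).

### 4.2 A Sharp Determinant Bound

**Theorem 4.2 (Determinant of a balanced compression).** *Let $P$ be balanced and $M=\operatorname{diag}(\mu_i)$, with $\mu_1\ge\dots\ge\mu_d>0$. Then*
$$
\det M_P\le\prod_{i=1}^k\frac{\mu_i+\mu_{i'}}2=\det M_{P_*}.\tag{8}
$$
*If $\mu_1>\mu_2$ and $\mu_{d-1}>\mu_d$, equality implies $B_{1d}=1$.*

For balanced projectors, each factor in (6) is thus at most the square root of the right side. Balance is needed, as the leading eigenspace shows.

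### 4.3 Trace Bounds

The assimilated information (4) is the logarithm of a ratio of determinants. The checkerboard maximizes both its numerator and its denominator, so (8) does not order it. We therefore bound its derivative directly.

**Proposition 4.3 (Force-energy deficit).** *Let $C=\operatorname{diag}(c_i)$, with $c_1\ge\dots\ge c_{d-1}>c_d>0$. Let $M=C+\sigma^2I$ have eigenvalues $\mu_i=1/\nu_i$, and set*
$$
V(P)=\operatorname{Tr}\bigl[(C^2)_PM_P^{-1}\bigr],\qquad
\theta_i=\frac{(\nu_d-\nu_i)(\mu_d-\sigma^4\nu_i)}{(\nu_i+\nu_{i'})^2}.
$$
*Every balanced $P$ satisfies*
$$
V(P_*)-V(P)\ge\sum_{i=1}^d\theta_i\bigl(\nu_{i'}-(B\nu)_i\bigr),\tag{9}
$$
*with strict inequality unless $B_{1d}=1$. If $\theta_1\ge\dots\ge\theta_d$, the right side is nonnegative.*

The factor $\nu_d-\nu_i$ comes from the constraint $\sum_ip_i=k$. It makes the weights monotone for concave profiles.

**Lemma 4.4 (Concave profiles).** *Let $\nu:[0,1]\to(0,\infty)$ be continuous, increasing and concave. Put*
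$$
h(u)=\nu(u)+\nu(1-u),\qquad \vartheta(u)=\frac{\nu(1)-\nu(u)}{h(u)^2}.
$$
*Then $\vartheta$ is absolutely continuous, and almost everywhere*
$$
-\vartheta'(u)\ge\frac{2\nu(0)\,\nu'(u)}{h(u)^3}\ge0.\tag{10}
$$

Convex profiles are handled by majorization.

**Proposition 4.5 (Convex profiles).** *Let $\Omega=\operatorname{diag}(f_i)$, with $0<f_1<f_2\le\dots\le f_d$. Suppose that $\bar f_i=(f_i+f_{i'})/2$ is nonincreasing for $1\le i\le k$. For every balanced $P$, the spectrum of $\Omega_P$ majorizes $(\bar f_1,\dots,\bar f_k)$. The two coincide only if $B_{1d}=1$.*

**Remark 4.6 (Monotonicity alone does not give the trace bound).** Take $\sigma=0$ and independent Gaussian coordinates $W_1,\dots,W_6$ with variances $(\delta^{-1},\delta^{-1},1,1,1,\delta)$. Measure
$$
\sqrt{0.4}\,W_1+\sqrt{0.1}\,W_3+\sqrt{0.5}\,W_6,\qquad
\sqrt{0.6}\,W_2+\sqrt{0.4}\,W_4,\qquad W_5.
$$
On each prior eigenspace, the associated projector has trace equal to half the dimension. It is therefore balanced in a suitable eigenbasis. As $\delta\to0$, its posterior mean-square error tends to $\frac54+\frac53=\frac{35}{12}$, while that of $P_*$ tends to $3$. Hence $V(P)>V(P_*)$ for small $\delta$. This example concerns general balanced projectors rather than masks.

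## 5 Extremal Masks in Stationary Gaussian Models

Every entry of a Fourier vector has modulus $d^{-1/2}$. Thus $P_S$ is balanced whenever $|S|=d/2$, and $P_{S_*}=P_*$. Moreover,
$$
B_{1d}=\Bigl(\frac1d\sum_z(2\mathbf 1_S(z)-1)\chi(z)\Bigr)^2,\tag{11}
$$
which equals one exactly when $S$ is a checkerboard.

### 5.1 Total and Remaining Information

**Theorem 5.1 (The checkerboard maximizes the budget).** *For every low-pass prior, $\sigma>0$, $\gamma\ge0$ and mask with $|S|=d/2$,*
$$
\mathcal R_\gamma(S)\le\frac12\sum_{i=1}^k\log\Bigl(1+\frac{c_i+c_{i'}}{2\sigma^2}\Bigr).
$$
*Equality holds if and only if $S$ is a checkerboard.*

At $\gamma=0$, this solves the maximum-entropy sampling problem at half density. The solution does not depend on the correlation length, the rate of spectral decay or the measurement noise. For $D=1$, it says that keeping every other sample is optimal for every power spectrum that decreases with frequency.

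### 5.2 Force Energy and Assimilation

**Theorem 5.2 (The checkerboard maximizes the force energy).** *Consider a low-pass prior, and assume one of the following:*

1. *$f$ is concave and $\sigma\ge0$;*
2. *$f$ is convex and $\sigma=0$.*

*For every $\gamma\ge0$ and every mask with $|S|=d/2$,*
$$
V_\gamma(S)\le\sum_{i=1}^k\frac{c_i^2+c_{i'}^2}{c_i+c_{i'}+2\sigma^2},
$$
*with equality if and only if $S$ is a checkerboard. Consequently, among these masks the checkerboards are the only maximizers of $\mathcal M_\gamma$ for each $\gamma>0$. They are also the only minimizers of $\mathbb E\|X_0-\mathbb E[X_0\mid R_S]\|^2$.*

Under these hypotheses, the checkerboard acquires information faster than every other half mask at each point of the reverse trajectory. For the family (1), the theorem covers $\alpha\le2$ with arbitrary measurement noise, and every $\alpha$ with noiseless measurements.

*Scope of the extremal statements.* For $\alpha>2$ and $\sigma>0$, Theorem 5.1 gives optimality of the force energy integrated over every interval $[0,t]$. We do not know whether optimality also holds at each instant in that case.

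### 5.3 Dependence on the Density

The masks in Meng (2026) hide a quarter of the image. At that density, no mask has the universality found in Theorem 5.1.

**Proposition 5.3 (No common optimum with a quarter hidden).** *Let $D=2$, let $n\ge8$ be divisible by four, and fix $\sigma>0$. There are two low-pass priors for which no mask maximizes $\mathrm I(X_0;R_S)$ under both, subject to $|H|=d/4$.*

## 6 From Mask Perimeter to Trajectory Statistics

We now allow any nonempty proper mask. The notation $\asymp$ denotes two-sided bounds with positive constants that may depend on $f,\sigma,\gamma$ and $D$, but not on $n$ or $S$.

### 6.1 The Perimeter Law

The part of $V_\gamma(S)$ carried by the hidden pixels is
$$
V_\gamma^{\rm null}(S)=\frac{\Delta_t^2}{a_t^2}\,\mathbb E\|(g_t)_H\|^2
=\operatorname{Tr}\bigl[C_{HS}M_{SS}^{-1}C_{SH}\bigr].
$$

**Theorem 6.1 (Excess energy and perimeter).** *For every low-pass prior and all $\sigma,\gamma\ge0$,*
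$$
\Bigl(1-\frac{\sigma^4}{(\sigma^2+c_d)^2}\Bigr)V_\gamma^{\rm null}(S)
\le V_\gamma(S)-\frac{|S|}dV_\gamma(\Lambda)
\le V_\gamma^{\rm null}(S).\tag{12}
$$
*If the prior is regular, then $V_\gamma^{\rm null}(S)\asymp|\partial S|$, and for $\gamma>0$*
$$
\mathcal M_\gamma(S)-\frac{|S|}d\mathcal M_\gamma(\Lambda)\asymp|\partial S|.\tag{13}
$$

Fix a regular prior and a hidden fraction, and take $D=2$. The proportional term in (13) has order $n^2$. A rectangular hole exceeds it by $O(n)$, so it is asymptotically least informative at every noise level. A uniformly random mask has expected perimeter of order $n^2$, so it gains a fixed amount per pixel.

At half density there is a corresponding estimate at the upper extreme. The number $Dd-|\partial S|$ counts the edges whose endpoints are both observed or both hidden.

**Proposition 6.2 (Cost of defects).** *For a regular low-pass prior with concave $f$, there is $b=b(f,\sigma,\gamma,D)>0$ such that every mask with $|S|=d/2$ satisfies*
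$$
V_\gamma(S_*)-V_\gamma(S)\ge b\,\bigl(Dd-|\partial S|\bigr).
$$

On average, random half masks therefore also fall short of the checkerboard by a fixed amount per pixel.

### 6.2 Null-Space Dispersion

Meng (2026) compares the dispersion of clean estimates on the hole with and without guidance. Its exact-model counterpart uses
$$
\mathcal D^{\rm post}_\gamma=\frac{\operatorname{Tr}\operatorname{Cov}\bigl(\mathbb E[(X_0)_H\mid X_t,R_S]\,\big|\,R_S\bigr)}{|H|},\qquad
\mathcal D^{\rm prior}_\gamma=\frac{\operatorname{Tr}\operatorname{Cov}\bigl(\mathbb E[(X_0)_H\mid X_t]\bigr)}{|H|}.
$$
For a fixed window $0<\gamma_1<\gamma_2<\infty$, set
$$
Z_{\rm null}(S)=\log\frac{\int_{\gamma_1}^{\gamma_2}\mathcal D^{\rm post}_\gamma\,\mathrm d\log\gamma}{\int_{\gamma_1}^{\gamma_2}\mathcal D^{\rm prior}_\gamma\,\mathrm d\log\gamma}.
$$

**Corollary 6.3 (Perimeter per hidden pixel).** *For a regular low-pass prior and $\sigma=0$,*
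$$
-Z_{\rm null}(S)\asymp\frac{|\partial S|}{|H|},
$$
*with constants depending only on $f$, $D$ and the window.*

At a fixed hidden fraction, $Z_{\rm null}$ tends to zero for rectangular holes as $n$ grows. Its mean over random masks stays below a negative constant. The contiguous-minus-random contrast is therefore positive for large images, as in Meng's experiment. This is a statement about exact Gaussian posteriors, whereas the experiment used a learned prior and approximate samplers.

## 7 Conclusion

Under a stationary prior, masks of equal size weight all Fourier modes equally and differ in how they alias them. At half density, the checkerboard aliases the spectrum in reverse order. This makes it the unique most informative pattern for every low-pass Gaussian prior. For concave precision, it is also the fastest at every noise level. Contiguous holes lie at the opposite extreme, with an excess governed by their perimeter. Instantaneous optimality for noisy measurements of steeper spectra remains open, as does the extension to non-Gaussian priors.

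## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Let the columns of $U$ be an orthonormal basis of $\operatorname{ran}P$. Differentiating $\log\det(U^*MU)$ shows that $p_i=\widehat P_{ii}$, where
$$
\widehat P=M^{1/2}U(U^*MU)^{-1}U^*M^{1/2}.
$$
This is the orthogonal projector onto $M^{1/2}\operatorname{ran}P$, so $\sum_ip_i=k$.

The vector $v=M^{1/2}Pe_i$ lies in its range. Balance gives
$$
|\langle e_i,v\rangle|^2=\frac{\mu_i}4,\qquad
\|v\|^2=\sum_j\mu_j|P_{ji}|^2=\frac{\mu_i+(B\mu)_i}4.
$$
The first bound follows from $p_i\ge|\langle e_i,v\rangle|^2/\|v\|^2$.

The projector $I-\widehat P$ has range $M^{-1/2}\operatorname{ran}(I-P)$. The same argument applied to $M^{-1}$ and $I-P$ gives the second bound. For $P_*$, the two right sides in (7) sum to one, which forces equality in both. ∎

### A.2 Proof of Theorem 4.2

Write $\bar\mu_j=(\mu_j+\mu_{j'})/2$, so that $\bar\mu_{k+1}=\bar\mu_k$. In the basis $(e_j+e_{j'})/\sqrt2$, the compression $M_{P_*}$ is diagonal with entries $\bar\mu_j$. This gives the equality in (8).

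*Step 1 (clipped spectra).* For $1\le j\le k$, obtain $M^{(j)}$ by clipping the eigenvalues of $M$ to $[\mu_{j'},\mu_j]$. Set $M^{(k+1)}=\bar\mu_kI$. Then $M^{(1)}=M$.

Move along the line segment from $M^{(j+1)}$ to $M^{(j)}$. The first $j$ eigenvalues share a nondecreasing value $\mu_+$. The last $j$ share a nonincreasing value $\mu_-$. All other eigenvalues are constant and lie in $[\mu_-,\mu_+]$.

*Step 2 (differential inequality).* Apply Lemma 4.1 to the current matrix on this segment. For $i\le j$, we have $(B\nu)_i\le1/\mu_-$, so the second bound in (7) gives
$$
\frac{p_i}{\mu_+}\le\frac1{\mu_++\mu_-}.\tag{14}
$$
For $i\ge j'$, we have $(B\mu)_i\le\mu_+$, so the first bound gives
$$
\frac{p_i}{\mu_-}\ge\frac1{\mu_++\mu_-}.
$$
Since $\dot\mu_+\ge0\ge\dot\mu_-$, the derivative of the compressed log-determinant is
$$
\dot\mu_+\sum_{i\le j}\frac{p_i}{\mu_+}+\dot\mu_-\sum_{i\ge j'}\frac{p_i}{\mu_-}
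\le j\,\frac{\dot\mu_++\dot\mu_-}{\mu_++\mu_-}.
$$
Its increment along the segment is therefore at most $j\log(\bar\mu_j/\bar\mu_{j+1})$.

*Step 3 (summation).* Adding the increments gives
$$
\log\det M_P\le k\log\bar\mu_k+\sum_{j=1}^kj\log\frac{\bar\mu_j}{\bar\mu_{j+1}}
=\sum_{j=1}^k\log\bar\mu_j.
$$

*Step 4 (equality).* If $\mu_1>\mu_2$, then $\dot\mu_+>0$ on the segment $j=1$. Equality in (8) forces equality in (14) along that segment, including at $M$ by continuity. By (7), this requires $(B\nu)_1=\nu_d$. If $\mu_{d-1}>\mu_d$, then $\nu_d$ is the unique largest entry of $\nu$, so $B_{1d}=1$. ∎

### A.3 Proof of Proposition 4.3

Put $\beta_i=c_i^2/\mu_i=\mu_i-2\sigma^2+\sigma^4\nu_i$. The formula for $\widehat P$ gives $V(P)=\sum_i\beta_ip_i$. Because $\sum_i(1-p_i)=k$,
$$
V(P)=\sum_i\beta_i-k\beta_d-\sum_i(\beta_i-\beta_d)(1-p_i).\tag{15}
$$
Define
$$
w_i=\nu_i(\beta_i-\beta_d)=(\nu_d-\nu_i)(\mu_d-\sigma^4\nu_i).
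$$
Since $\mu_d\mu_i>\sigma^4$, we have $w_i\ge0$ and $w_1>0$.

Use the second bound in (7), followed by the tangent bound for $s\mapsto1/s$ at $\nu_i+\nu_{i'}$:
$$
\begin{aligned}
\sum_i(\beta_i-\beta_d)(1-p_i)
&\ge\sum_i\frac{w_i}{\nu_i+(B\nu)_i}\\
&\ge\sum_i\frac{w_i}{\nu_i+\nu_{i'}}+\sum_i\theta_i\bigl(\nu_{i'}-(B\nu)_i\bigr).
\end{aligned}
$$
By Lemma 4.1, the first sum in the last line is the value of the left side at $P_*$. Together with (15), this proves (9).

The tangent bound for $i=1$ is strict unless $(B\nu)_1=\nu_d$, which means $B_{1d}=1$.

Finally, $B$ is a convex combination of permutation matrices by Birkhoff's theorem. The sequence $\nu_{i'}$ is nonincreasing in $i$. If $\theta_i$ is also nonincreasing, the rearrangement inequality gives $\sum_i\theta_i(B\nu)_i\le\sum_i\theta_i\nu_{i'}$. ∎

### A.4 Proof of Lemma 4.4

A continuous concave function on $[0,1]$ is absolutely continuous, and $h\ge2\nu(0)>0$. Hence $\vartheta$ is absolutely continuous, and almost everywhere
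$$
-h(u)^3\vartheta'(u)=\nu'(u)h(u)+2\bigl(\nu(1)-\nu(u)\bigr)h'(u).
$$
For $u\le\frac12$, concavity gives $h'(u)\ge0$, and (10) follows.

For $u>\frac12$, put $v=1-u$. Concavity and monotonicity give
$$
0\le\nu(1)-\nu(u)\le v\,\nu'(u),\qquad
0\le-h'(u)\le\nu'(v)\le\frac{\nu(v)-\nu(0)}v.
$$
Since $h(u)\ge2\nu(v)$, we obtain
$$
-h(u)^3\vartheta'(u)\ge\nu'(u)\bigl[h(u)-2\nu(v)+2\nu(0)\bigr]\ge2\nu(0)\nu'(u).\qquad∎
$$

### A.5 Proof of Proposition 4.5

Fix $j\le k$. Let $E$ project onto a $j$-dimensional subspace of $\operatorname{ran}P$ that contains $Pe_{1'},\dots,Pe_{j'}$. Since $E\preceq P$, all diagonal entries of $E$ are at most $\frac12$. For $i\le j$ we have $Ee_{i'}=EPe_{i'}=Pe_{i'}$, so $E_{i'i'}=\frac12$.

The other diagonal entries sum to $j/2$. Their contribution to $\operatorname{Tr}(E\Omega)$ is smallest when each of the first $j$ equals $\frac12$. Thus
$$
\operatorname{Tr}(E\Omega)\ge\frac12\sum_{i\le j}(f_{i'}+f_i)=\sum_{i\le j}\bar f_i.
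$$
By Ky Fan's maximum principle (Bhatia, 1997), the sum of the $j$ largest eigenvalues of $\Omega_P$ is at least $\operatorname{Tr}(E\Omega)$. Balance also gives $\operatorname{Tr}\Omega_P=\sum_{i\le k}\bar f_i$. This proves majorization.

If the spectra coincide, the largest eigenvalue of $\Omega_P$ is $(f_d+f_1)/2$. The Rayleigh quotient at $Pe_d$ is $\frac12\bigl(f_d+\sum_iB_{di}f_i\bigr)$, so $\sum_iB_{di}f_i\le f_1$. As $f_1$ is the unique smallest entry, $B_{1d}=B_{d1}=1$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

The two checkerboards are translates, so they give the same value of every quantity considered.

*Theorem 5.1.* Apply Theorem 4.2 with $\mu_i=\sigma^2+c_i$, and use (5). The extreme eigenvalues are simple because $f$ is strictly increasing. Equation (11) then identifies the equality cases.

*Theorem 5.2, concave case.* We have $\nu_i=\nu(u_i)$, where
$$
\nu(u)=\frac{f(u)+\gamma}{1+\sigma^2(f(u)+\gamma)}.\tag{16}
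$$
This function is positive, increasing and concave, being a composition of increasing concave functions. Since $u_{i'}=1-u_i$,
$$
\theta_i=\vartheta(u_i)\,\bigl(\mu_d-\sigma^4\nu(u_i)\bigr).\tag{17}
$$
Both factors are nonnegative and nonincreasing in $i$, the first by Lemma 4.4. Proposition 4.3 and (11) give $V_\gamma(S)\le V_\gamma(S_*)$, strictly unless $S$ is a checkerboard. By Lemma 4.1,
$$
V_\gamma(S_*)=\sum_{i=1}^d\frac{c_i^2}{\mu_i+\mu_{i'}},
$$
which is the stated value.

*Theorem 5.2, convex case.* For $\sigma=0$, the conditional precision of the hidden pixels is $\Omega_{HH}+\gamma I$. Equation (3) becomes
$$
V_\gamma(S)=\operatorname{Tr}C-\operatorname{Tr}(\Omega_{HH}+\gamma I)^{-1}.
$$
Convexity makes $f(u)+f(1-u)$ nonincreasing on $[0,\frac12]$. Proposition 4.5, applied to $I-P_S$, shows that the spectrum of $\Omega_{HH}$ majorizes the corresponding checkerboard spectrum. The function $s\mapsto(s+\gamma)^{-1}$ is strictly convex, so Karamata's inequality gives the bound. Equality requires equal spectra, and hence $B_{1d}=1$.

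The last two assertions of the theorem follow from (4), and from (3) at $\gamma=0$. ∎

### A.7 Proof of Proposition 5.3

Let $\tau$ be continuous and strictly increasing on $[-4,4]$, and put $T=\tau(K)$. For small $\delta>0$, the matrix
$$
\Sigma=2\sigma^2(I-\delta T)^{-1}-\sigma^2I
$$
is positive definite and is a strictly increasing function of $K$. It therefore defines a low-pass prior. At $\gamma=0$, Jacobi's identity gives $\det M_{SS}=\det M\,\det (M^{-1})_{HH}$. The optimal holes are thus the maximizers of $\det(I-\delta T_{HH})$.

*First prior.* Take $\tau=\sinh$. Then $T_{zz'}>0$ when $\chi(z)\ne\chi(z')$, and $T_{zz'}=0$ otherwise. By Hadamard's inequality, the determinant is at most one, with equality exactly when $T_{HH}=0$. The optimal holes are precisely the subsets of one checkerboard.

*Second prior.* Take $\tau(s)=(s+4)^2$, so that $T=K^2+8K+16I$. Its diagonal is constant. Therefore
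$$
\log\det(I-\delta T_{HH})=c(\delta)-\delta^2\mathcal E(H)+O(\delta^3),\qquad
\mathcal E(H)=\sum_{\{z,z'\}\subset H}T_{zz'}^2.
$$
Here $c(\delta)$ does not depend on $H$, and the sum runs over unordered pairs of distinct pixels. There are finitely many holes, so for small $\delta$ every optimal hole minimizes $\mathcal E$.

Suppose $H$ lies in one checkerboard. For distinct $z,z'\in H$, the entry $T_{zz'}$ is their number of common neighbors, so $T_{zz'}^2\ge T_{zz'}$. For each of the $d/2$ pixels $y$ of the other checkerboard, let $j_y$ count its hidden neighbors. The average of $j_y$ is two. By convexity,
$$
\mathcal E(H)\ge\sum_y\binom{j_y}2\ge\frac d2.
$$

Now let $H'$ be the subgroup generated by $(2,0)$ and $(1,2)$. It has $d/4$ elements because four divides $n$. Its only nonzero vectors within graph distance two of the origin are $\pm(2,0)$, where the entry of $T$ is one. Hence $\mathcal E(H')=d/4$. No optimal hole for the second prior lies in one checkerboard. ∎

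### A.8 Proof of Theorem 6.1

Put $N=M^{-1}$. Splitting $(C^2)_{SS}=C_{SS}^2+C_{SH}C_{HS}$ gives
$$
V_\gamma(S)=V^{\rm null}_\gamma(S)+\operatorname{Tr}\bigl[M_{SS}-2\sigma^2I+\sigma^4M_{SS}^{-1}\bigr].
$$
The matrix $C^2N=M-2\sigma^2I+\sigma^4N$ has constant diagonal in the pixel basis, so
$$
\frac{|S|}dV_\gamma(\Lambda)=\operatorname{Tr}\bigl[M_{SS}-2\sigma^2I+\sigma^4N_{SS}\bigr].
$$
Block inversion gives
$$
N_{SS}-M_{SS}^{-1}=M_{SS}^{-1}C_{SH}N_{HH}C_{HS}M_{SS}^{-1}.
$$
Both $N_{HH}$ and $M_{SS}^{-1}$ lie between $0$ and $\mu_d^{-1}I$. The trace of this difference therefore lies in $[0,\mu_d^{-2}V_\gamma^{\rm null}(S)]$. Subtracting the first two displays proves (12).

For any real function $\phi$, computing the commutator in the pixel and Fourier bases gives
$$
2\|\phi(L)_{SH}\|_F^2=\|[\phi(L),P_S]\|_F^2
=\sum_{i,j}\bigl(\phi(u_i)-\phi(u_j)\bigr)^2|(P_S)_{ij}|^2.
$$
Also $\|L_{SH}\|_F^2=|\partial S|/(16D^2)$. Comparing the sums for $\phi$ and for the identity function yields
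$$
\|\phi(L)_{SH}\|_F^2\asymp|\partial S|\qquad\text{for bi-Lipschitz }\phi.\tag{18}
$$
For a regular prior, this applies to $\phi=1/(f+\gamma)$. Finally,
$$
\mu_1^{-1}\|C_{SH}\|_F^2\le V_\gamma^{\rm null}(S)\le\mu_d^{-1}\|C_{SH}\|_F^2,
$$
and $\mu_1,\mu_d$ do not depend on $n$. Hence $V_\gamma^{\rm null}(S)\asymp|\partial S|$. All constants can be chosen uniformly for $\gamma$ in a bounded interval, so (4) gives (13). ∎

### A.9 Proof of Proposition 6.2

The matrix $J=2P_S-I$ commutes with multiplication by $\chi$. Therefore $B_{ij'}=B_{i'j}=B_{ji'}$, and the right side of (9) equals
$$
\frac12\sum_{i,j}B_{ij'}(\theta_i-\theta_j)(\nu_{i'}-\nu_{j'}).
$$
By regularity and (16), $\nu'$ is bounded away from zero. By (10), so is $-\vartheta'$. The second factor in (17) is nonincreasing and is at least $\mu_d-\sigma^4/\mu_d>0$. Hence there is $b_0>0$, independent of $n$, such that
$$
\tfrac12(\theta_i-\theta_j)(\nu_{i'}-\nu_{j'})\ge b_0(u_i-u_j)^2.
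$$
Relabeling $j'$ as $j$, we obtain
$$
V_\gamma(S_*)-V_\gamma(S)\ge b_0\sum_{i,j}B_{ij}(u_i+u_j-1)^2
=\frac{b_0}{16D^2}\|JK+KJ\|_F^2.
$$
In the pixel basis, $JK+KJ$ has two entries of modulus two for each edge that does not join $S$ to $H$. Its other entries vanish. Its squared norm is thus $8(Dd-|\partial S|)$. ∎

### A.10 Proof of Corollary 6.3

Put $\varphi_\gamma(s)=s^{-1}-(s+\gamma)^{-1}$. The law of total covariance gives
$$
|H|\,\mathcal D_\gamma^{\rm post}=\operatorname{Tr}\varphi_\gamma(\Omega_{HH}),\qquad
|H|\,\mathcal D_\gamma^{\rm prior}=\operatorname{Tr}\bigl[\varphi_\gamma(\Omega)_{HH}\bigr].
$$
For $s\in[f(0),f(1)]$ and $\gamma\in[\gamma_1,\gamma_2]$, both $\varphi_\gamma$ and $\varphi_\gamma''$ are bounded above and away from zero.

Let $v$ be a unit eigenvector of $\Omega_{HH}$ with eigenvalue $s_v$, extended by zero on $S$. The spectral measure of $\Omega$ at $v$ has mean $s_v$ and variance $\|\Omega_{SH}v\|^2$. Taylor's formula gives
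$$
\langle v,\varphi_\gamma(\Omega)v\rangle-\varphi_\gamma(s_v)\asymp\|\Omega_{SH}v\|^2.
$$
Sum over an orthonormal eigenbasis and apply (18) with $\phi=f$. Uniformly over the window,
$$
\mathcal D_\gamma^{\rm prior}-\mathcal D_\gamma^{\rm post}\asymp\frac{|\partial S|}{|H|}.
$$
Both integrals defining $Z_{\rm null}$ lie in a fixed compact subinterval of $(0,\infty)$. The difference of their logarithms is therefore comparable to their difference. ∎
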